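# How Many Policies Does a Team Need? Two Thresholds for Parameter Sharing in Anonymous Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuba et al. (2022) motivated heterogeneous-agent trust region learning with a cooperative game in which one shared policy earns an exponentially small fraction of the optimal return. Two policies, however, solve that game exactly. In this paper, we ask how far the example can be strengthened when $n$ agents may use $m$ policies and may choose who shares with whom. We keep their model, in which stationary policies observe a common state. We focus on *anonymous* games with non-negative rewards, where only the number of agents taking each of $k$ actions matters.

For fixed $k$, fixed horizon $H$ and $m\sim\mu\log n$, we prove that the worst-case fraction of the optimum retained has two thresholds, $\mu_-=(k-1)/\log k$ and $\mu_+=1/\log\frac{k}{k-1}$. Below $\mu_-$ the fraction is $n^{-H(k-1-\mu\log k)/2+o(1)}$. Between the thresholds, which differ exactly when $k\ge3$, it is bounded away from both $0$ and $1$. Above $\mu_+$ it equals $1$. The proofs rest on a *rounding lemma* for stochastic policies and a *random geometric grouping* of the agents. For discounted anonymous games with Lipschitz rewards and transitions, we also determine the worst-case additive loss, up to factors depending only on $k$, for all $m\le\mu_+\log n-O_k(1)$.

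## 1 Introduction

Parameter sharing is a standard way to scale cooperative multi-agent reinforcement learning (MARL) to large teams (Terry et al., 2020; Christianos et al., 2021). It reduces the number of policies to be trained, but it restricts the joint policies that the team can express. Kuba et al. (2022) showed that this restriction can cost a factor exponential in the number of agents. Their algorithms, HATRPO and HAPPO, therefore give each of the $n$ agents its own policy.

There is a wide range between one policy and $n$ policies. A team can be split into $m$ groups with one policy per group, or a shared network can receive an identifier that takes $m$ values. The example of Kuba et al. says nothing about this range, because its loss disappears at $m=2$. Its reward also depends on *which* agents take an action, whereas sharing is most natural when agents are interchangeable.

In this paper, we construct games with interchangeable agents that are hard for every grouping at once, and we show how much harder any such game can be. Policies are stationary and observe a common state, and rewards are non-negative. With the number of actions $k$ and the horizon fixed, the results are as follows.

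- If $m\le(1-\varepsilon)(k-1)\log_k n$, some anonymous game forces a polynomial loss. We find the exact exponent.
- If $m\ge(1+\varepsilon)(k-1)\log_k n$, no anonymous game forces more than a constant-factor loss.
- For $k\ge3$, a constant-factor loss persists as long as $m\le(1-\varepsilon)\log_{k/(k-1)}n$.

The number of policies needed for *exact* optimality follows from a theorem on integer partitions by Jones & Carlsson (2019). Our contribution is the behaviour below that number, where policies can gain by randomising. For Lipschitz games we further show that each added policy reduces the worst-case loss at the rate $\sqrt{1-1/k}$, in the range made precise in Theorem 4.

## 2 Preliminaries

We first fix the model. We then recall the known example and explain what it leaves open.

### 2.1 Problem Formulation and Notations

We consider a fully cooperative Markov game with $n$ agents and a finite state space. All agents have the action set $[k]=\{1,\dots,k\}$, with $k\ge2$. The transition function is $P$, the reward is $r\in[0,1]$, the initial distribution is $\rho^0$ and the discount is $\gamma\in(0,1)$. Agent $i$ draws its action from a stationary policy $\pi^i(\cdot|s)$, independently of the others. The return is $J(\boldsymbol\pi)=\mathbb E\sum_{t\ge0}\gamma^tr_t$, and its maximum is $J^*$. A game has *horizon* $H$ if, under every policy, all rewards from time $H$ onwards are zero.

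**Definition 1.** Let $\Delta_n=\{c\in\mathbb Z_{\ge0}^k:\sum_ac_a=n\}$. The *count* $\#\boldsymbol a\in\Delta_n$ of a joint action records how many agents take each action. A game is *anonymous* if $P$ and $r$ depend on the joint action only through its count.

**Definition 2.** Let $J_m^*$ be the largest return of a joint policy with at most $m$ distinct components, where $m\ge1$. The *retained fraction* is
$$R_H(n,m)=\inf J_m^*/J^*,$$
where the infimum is over anonymous games with $n$ agents, $k$ actions, horizon $H$ and $J^*>0$.

The grouping may thus depend on the game, but it cannot change with the state. We place no other restriction on the $m$ policies. An upper bound on $R_H$ therefore applies to every learning algorithm and every parameterisation of such policies.

We write
$$d=k-1,\qquad\theta=\frac dk,\qquad\mu_-=\frac d{\log k},\qquad\mu_+=\frac1{\log(1/\theta)}.$$
The thresholds coincide for $k=2$. For $k\ge3$ we have $\mu_-<\mu_+$, since $(1+1/d)^d<e<k$. Logarithms are natural, distances to sets use the maximum norm, and $e_a$ is a standard basis vector. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $k$ unless we say otherwise.

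### 2.2 The Price of Parameter Sharing in MARL

**Proposition 1** (Kuba et al., 2022, Proposition 1). *Let $n$ be even. In the one-state game with binary actions that pays $1$ for $(0^{n/2},1^{n/2})$ and $(1^{n/2},0^{n/2})$, and $0$ otherwise, $J_1^*/J^*=2^{1-n}$.*

If rewards may depend on the agents' names, a counting argument extends this to many policies.

**Proposition 2.** *Let $R_H^{\rm all}(n,m)$ be defined like $R_H(n,m)$, but without requiring anonymity. For $m\le n$,*
$$k^{-H(n-m+1)}\le R_H^{\rm all}(n,m)\le\min\Big\{(5/8)^{(n-m)/2},\ k^{-n}(1+n/m)^{dm}\Big\}^H.$$

The proof is in Appendix A. For fixed $k$ and $H$, a constant fraction thus needs $n-O(1)$ policies. With $o(n)$ policies, the exponent is the same as for uniformly random play.

### 2.3 Limitations of Existing Bounds for Anonymous Games

In an anonymous game, only the sizes of the groups matter.

**Definition 3.** A *scheme* with $m$ groups is a list $b=(b_1,\dots,b_m)$ of non-negative integers with sum $n$. Its *pure counts* are
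$$Y_b=\Big\{\sum_jb_je_{\sigma_j}:\sigma\in[k]^m\Big\}.$$
For $c\in\Delta_n$, let $q_b(c)$ be the largest probability of $\#\boldsymbol a=c$ when agents act independently and agents in the same group use the same distribution.

Let $g(n)=n-\lceil n/k\rceil=\lfloor\theta n\rfloor$, and let $m_0$ be the number of iterations of $g$ needed to reach $0$ from $n$. Since $\theta^jn-k<g^j(n)\le\theta^jn$, we have $m_0=\mu_+\log n+O_k(1)$.

**Proposition 3** (Jones & Carlsson, 2019). *A scheme with $m$ groups and $Y_b=\Delta_n$ exists if and only if $m\ge m_0$.*

Appendix A includes a short proof for completeness. The proposition does not say how much return is lost when $m<m_0$. A stochastic policy can reach counts outside $Y_b$. Moreover, the team chooses $b$ after seeing the game, so it can try to place the missing counts where the game seldom asks for them.

## 3 Multi-Agent Parameter Sharing with Few Policies

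Subsection 3.1 introduces the hard games and the grouping that limits their hardness. Subsection 3.2 derives the thresholds.

### 3.1 Quota Games and Random Geometric Grouping

**Definition 4.** Let $\nu$ be a distribution on $\Delta_n$. The *quota game* of $\nu$ has $H$ stages. At stage $t$, a fresh quota $c\sim\nu$ is drawn and the state is $(t,c)$. The team passes the stage if $\#\boldsymbol a=c$. Otherwise it enters an absorbing state with zero reward. Passing the last stage pays $1$ and ends the game, and there are no other rewards.

This game is anonymous and has $O(Hn^d)$ states.

**Lemma 1.** *For every distribution $\nu$ and every random scheme $\mathbf b$ with at most $m$ groups,*
$$\min_{c^1,\dots,c^H\in\Delta_n}\mathbb E\prod_{t=1}^Hq_{\mathbf b}(c^t)\ \le\ R_H(n,m)\ \le\ \max_b\big(\mathbb E_{c\sim\nu}\,q_b(c)\big)^H.$$
*The maximum is over schemes with $m$ groups, and the right-hand side equals $J_m^*/J^*$ in the quota game of $\nu$.*

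The proof is in Appendix A. The next lemma limits what randomisation can achieve: moving away from a pure count creates noise in every direction of the move. For a pair $e=\{a,a'\}$ with $a<a'$, write $u_e=e_a-e_{a'}$.

**Lemma 2** (Rounding). *For every scheme $b$ and every $c\in\Delta_n$, there are $z\in Y_b$, a spanning tree $T$ on $[k]$ and integers $(f_e)_{e\in T}$ such that*
$$c=z+\sum_{e\in T}f_eu_e\qquad\text{and}\qquad q_b(c)\le C\prod_{e\in T}(1+|f_e|)^{-1/2}.$$
*In particular, $q_b(c)\le C(1+\operatorname{dist}(c,Y_b))^{-1/2}$.*

Together with $|Y_b|\le k^m$, this gives a volume obstruction, which is responsible for $\mu_-$. The threshold $\mu_+$ comes from a different obstruction. Consider the quotas
$$c_x=(x,\dots,x,n-dx),\qquad x\in\mathbb Z,\quad0\le x\le n/d.$$

**Lemma 3** (Gaps). *Sort a scheme so that $b_1\le\dots\le b_m$. Put $B_j=b_1+\dots+b_j$, with $B_0=0$, and $I_b=\bigcup_{j=0}^m[B_j/k,\ B_j/d]$. Then*
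$$\operatorname{dist}(c_x,Y_b)\ge\operatorname{dist}(x,I_b).$$

Both lemmas are proved in Appendix B. On a logarithmic scale, each group covers an interval of values of $x$ of length only $\log(1/\theta)$. The quotas range over an interval of length about $\log n$.

To show that the volume obstruction is sharp, we need schemes whose $k^m$ assignments seldom give the same count. Algorithm 1 obtains them by drawing the group sizes at random.

> **Algorithm 1: Random Geometric Grouping**
>
> **Input:** $n$, $k$, $H$, and a rate $1<\lambda<k^{1/d}$.
>
> 1. Set $D=dH$. Let $L$ be the largest integer with $\lambda^{L+1}\le(\lambda-1)n/(2k)$.
> 2. If $L\le D$, return $n$ singleton groups.
> 3. For $j=1,\dots,L$, draw a size $b_j$ independently and uniformly from $\{0,\dots,\lceil\lambda^j\rceil-1\}$.
> 4. Set $u=\lfloor\lambda^{L-D}\rfloor$ and add $\lceil\theta n/u\rceil$ groups of size $u$.
> 5. Put all remaining agents in one last group.

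**Lemma 4.** *There are $C_0,\kappa>0$, depending only on $k,H,\lambda$, such that Algorithm 1 returns a scheme $\mathbf b$ with at most $\log_\lambda n+C_0$ groups, and*
$$\Pr\big(c^1,\dots,c^H\in Y_{\mathbf b}\big)\ge\kappa\qquad\text{for all }c^1,\dots,c^H\in\Delta_n.$$

The proof is in Appendix C. The bound holds for every tuple of quotas, including tuples with linear relations and quotas whose coordinates have very different magnitudes. This uniformity is what Lemma 1 requires.

### 3.2 Theoretical Analysis

Our first theorem gives the hard games.

**Theorem 1.** *For all $H$ and $m$, the following hold.*

*(a) If $x=k^m/n^d\le1$, then $R_H(n,m)\le\big(Cx\log^{k-2}(e/x)\big)^{H/2}$.*

*(b) If $n\ge3$, then $R_H(n,m)\le\Big(\dfrac m{\mu_+\log n}+C\,\dfrac{\log\log n}{\log n}\Big)^H$.*

The proof is in Appendix B. Part (a) uses uniformly random quotas. Part (b) uses the quotas $c_x$ with probabilities proportional to $1/x$. Neither game depends on $m$. The second theorem shows that no anonymous game improves the exponent in part (a).

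**Theorem 2.** *For $1<\lambda<k^{1/d}$ there is $\kappa=\kappa(k,H,\lambda)>0$ such that, for all $n$ and $m$,*
$$R_H(n,m)\ge\kappa\min\{1,\lambda^m/n\}^{dH/2}.$$

The proof is in Appendix C. We can now state the main result.

**Theorem 3** (Two thresholds). *Fix $k\ge2$ and $H\ge1$. Let $n\to\infty$ with $m/\log n\to\mu\in[0,\infty)$.*

*(i) If $\mu\le\mu_-$, then $R_H(n,m)=n^{-H(k-1-\mu\log k)/2+o(1)}$.*

*(ii) If $\mu_-<\mu<\mu_+$, then there are $\kappa=\kappa(k,H,\mu)>0$ and $C=C(k)$ such that*
$$\max\Big\{\kappa,\ 1-CH\Big(1-\frac\mu{\mu_+}\Big)\Big\}\le\liminf R_H(n,m)\le\limsup R_H(n,m)\le\Big(\frac\mu{\mu_+}\Big)^H.$$

*(iii) If $\mu>\mu_+$, then $R_H(n,m)=1$ for all large $n$.*

The proof is in Appendix D. By part (ii), for $k\ge3$ the lost fraction vanishes linearly as $\mu$ increases to $\mu_+$. For large $k$ we have $\mu_+/\mu_-\sim\log k$. Retaining almost all of the optimum then takes about $\log k$ times as many policies as retaining a constant fraction.

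## 4 Practical Sharing Schemes

Quota games punish a single misplaced agent. We now describe a deterministic scheme and show that it has the optimal order of loss in games that tolerate small errors.

### 4.1 Greedy Grouping

The *greedy scheme* forms $m-1$ groups in turn, each containing a $1/k$ fraction of the remaining agents, rounded up. The last group holds the other $w=g^{m-1}(n)\le2\theta^mn$ agents.

Given a desired count, each of the first $m-1$ groups takes the action with the largest unmet demand. By the pigeonhole principle, this never exceeds the demand. A residual demand $v\in\Delta_w$ is left, and if $w>0$ the last group plays the distribution $v/w$. Its count $X$ is multinomial, and
$$\Pr(X=v)\ge e^{-k}w^{-d/2},\qquad\mathbb E\|X-v\|_1\le\sum_a\sqrt{v_a}\le\sqrt{kw}.\tag{1}$$
The first bound follows from $\sqrt j\,(j/e)^j\le j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$. The second follows from $\operatorname{Var}X_a\le v_a$.

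For $k=2$ and fixed $H$, Equation (1), Lemma 1 and Theorem 1(a) give the exact order
$$R_H(n,m)=\Theta\big(\min\{1,2^m/n\}^{H/2}\big).$$

### 4.2 Lipschitz Games

Call an anonymous game *Lipschitz* if, for all $s,c,c'$, both $|r(s,c)-r(s,c')|$ and $\|P(\cdot|s,c)-P(\cdot|s,c')\|_1$ are at most $\|c-c'\|_1/n$. No finite horizon is assumed here.

**Theorem 4.** *Let*
$$\Gamma=\min\Big\{\frac1{1-\gamma},\ \frac1{(1-\gamma)^2}\sqrt{\frac{\theta^m}n}\Big\}.$$
*In every Lipschitz game, the greedy scheme gives $J^*-J_m^*\le C\Gamma$. There is also $C_1=C_1(k)$ such that, whenever $\theta^mn\ge C_1$, some Lipschitz game has $J^*-J_m^*\ge\kappa\Gamma$.*

The proof is in Appendix E. At $m=1$ we recover the $n^{-1/2}$ rate familiar from mean-field approximation (Gu et al., 2021).

### 4.3 Related Work

The closest result in MARL is Proposition 1. Fu et al. (2022) show that a single shared policy also fails in the anonymous XOR game, and Emmons et al. (2022) study the stability of optimal symmetric strategies. These works concern one shared policy. Terry et al. (2020) restore expressiveness by revealing each agent's identity, which corresponds to $m=n$. Christianos et al. (2021) learn a grouping and evaluate it empirically.

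Chen et al. (2022) identify homogeneous Markov games in which sharing loses nothing. Their agents receive agent-specific observations, which can break the symmetry between them. Our hard games rely on the common-state model of Kuba et al., and we make no claim about that richer setting or about policies with private memory.

The greedy group sizes are due to Jones & Carlsson (2019). For geometric sizes, $Y_b$ is a discrete version of a fat Sierpiński simplex. For the planar gasket, Broomhead et al. (2004) identify the volume threshold $1/\sqrt3$ and the no-hole threshold $2/3$. They also show that radial holes exist below $2/3$, and that these are the only holes close to $2/3$. Lemma 3 extends the radial obstruction to arbitrary group sizes, and Appendix D adapts the latter observation. The volume threshold also appears in random multiway number partitioning (Bauke et al., 2003).

Several of our techniques are classical. Extracting fair coins to bound point probabilities comes from proofs of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Averaging a collision probability over random parameters is standard for Bernoulli convolutions (Peres & Solomyak, 1996). The fractional moment in Appendix C follows Gallager (1965), and the sum used for Proposition 2 is that of Shtarkov (1987).

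## 5 Examples and Results

We report no experiments. The following are consequences of the results above.

**The thresholds.**

| $k$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\mu_-$ | 1.44 | 1.82 | 2.16 | 3.91 | 21.5 |
| $\mu_+$ | 1.44 | 2.47 | 3.48 | 9.49 | 99.5 |

**Binary groups.** The sizes $1,2,4,\dots,2^{m-1}$ lose nothing when $k=2$. When $k=3$, they retain at most $n^{-H(2-\log_23)/2+o(1)}$ of the optimum in the uniform quota game, and so does every other scheme with that many groups.

**Equal groups.** If all $m$ groups have the same size, then $|Y_b|\le(m+1)^d$. By Equation (2) in Appendix B, their retained fraction in the uniform quota game tends to zero whenever $m=o(n)$. Equal groups thus need linearly many policies where unequal groups need logarithmically many.

**Long horizons.** If $m<m_0$, every scheme misses some count $c$. Then $q_b(c)<1$, because a sum of independent vectors is constant only if each summand is. There are finitely many schemes, so Lemma 1 with uniform $\nu$ gives $R_H(n,m)\to0$ as $H\to\infty$. A positive guarantee that is uniform in the horizon therefore needs $m_0$ policies.

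## 6 Conclusion

We determined how far the parameter-sharing example of Kuba et al. (2022) can be strengthened. In unrestricted games, the loss remains exponential in $n-m$. In anonymous games with fixed $k$ and $H$, it is polynomial below one logarithmic threshold, a constant factor up to a second, and zero beyond it. Between the thresholds we prove bounds only, and we do not show that $R_H$ has a limit there. Finding that limit, and treating private observations and memory, are left for future work.

## A Proofs of Preliminary Results

### A.1 Proof of Lemma 1

In the quota game, $J^*=\gamma^{H-1}$. For a fixed scheme, the action distributions can be chosen separately in each state $(t,c)$, and the quotas are independent. The best return is therefore $\gamma^{H-1}(\mathbb E_\nu q_b)^H$. This proves the upper bound.

For the lower bound, take any anonymous game of horizon $H$. As a finite Markov decision process, it has a deterministic stationary optimal policy, which is a product policy. Let $c^*(s)$ be its count in state $s$. Then $J^*=\sum W(s_0,\dots,s_{H-1})$, summed over state sequences, where
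$$W=\rho^0(s_0)\prod_{t<H-1}P(s_{t+1}|s_t,c^*(s_t))\cdot\sum_{t<H}\gamma^tr(s_t,c^*(s_t))\ge0.$$
Given $b$, use in each state $s$ the distributions that attain $q_b(c^*(s))$. Rewards are non-negative, so we may discard the trajectories on which a count differs from $c^*$. This gives
$$J_m^*\ge\sum W(s_0,\dots,s_{H-1})\prod_{t<H}q_b(c^*(s_t)).$$
Averaging over $b$ completes the proof. ∎

### A.2 Proof of Proposition 2

Let $m-1$ agents follow a deterministic optimal policy, and let the others play uniformly. In each state, the optimal joint action has probability $k^{-(n-m+1)}$. The argument of A.1 gives the lower bound.

For the upper bound, replace each quota in Definition 4 by a uniformly random joint action, which must be matched exactly. Groups of sizes $b_j$ pass a stage with probability at most $\prod_jS(b_j)/k^{b_j}$, where
$$S(l)=\sum_{y\in[k]^l}\max_p\prod_{i=1}^lp(y_i).$$
The sequences with a given count have a common maximiser $p$, so together they contribute at most $1$. Hence $S(l)\le(l+1)^d$. Also $\prod_j(b_j+1)\le(1+n/m)^m$, which gives the second term of the minimum.

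Next, $S(l+l')\le S(l)S(l')$, $S(1)=k$ and $S(2)=k+k(k-1)/4\le5k^2/8$. Thus $S(l)/k^l\le(5/8)^{(l-1)/2}$, which gives the first term. ∎

### A.3 Proof of Proposition 3

The pigeonhole argument of Section 4.1, run until no agents remain, reaches every count with $m_0$ groups.

Conversely, suppose $Y_b=\Delta_n$. Sort $b$ and define $B_j$ as in Lemma 3. If $b_j>\lceil B_j/k\rceil$, then $k(b_j-1)\ge B_j$, so $d(b_j-1)\ge B_{j-1}+1$. Hence some count has its first $d$ coordinates below $b_j$, with sum $B_{j-1}+1$. Only groups before $j$ can contribute to these coordinates, and they hold $B_{j-1}$ agents. This is a contradiction.

Therefore $B_{j-1}\ge g(B_j)$ for all $j$. As $g$ is non-decreasing, $0=B_0\ge g^m(n)$, so $m\ge m_0$. ∎

## B Analysis of the Quota Games

### B.1 Proof of Lemma 2

Fix action distributions $p_i$ that attain $q_b(c)$. Let $a_i$ be a most likely action of agent $i$, with ties broken identically within each group. Then $z=\sum_ie_{a_i}$ lies in $Y_b$, and $p_i(a_i)\ge1/k$.

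**Step 1 (fair coins).** We generate each action by first drawing a label, independently across agents. For each $a\ne a_i$, agent $i$ receives

- the label "coin $a$" with probability $p_i(a)/k$, and then plays $a$ or $a_i$ according to a fair coin;
- the label "sure $a$" with probability $p_i(a)(1-\frac1{2k})$, and then plays $a$.

With the remaining probability, $p_i(a_i)-\frac{1-p_i(a_i)}{2k}\ge0$, it plays $a_i$. The resulting action has law $p_i$.

For a pair $e$, let $N_e$ count the agents with a label "coin $a$" such that $\{a_i,a\}=e$. Let $D_e$ count such agents with either kind of label. Writing $w_e=\mathbb EN_e$, we have $\mathbb ED_e=(k+\frac12)w_e$.

**Step 2 (the tree).** Let $T$ be a spanning tree of maximum total weight $w$. Deleting $e\in T$ cuts $[k]$ into two parts. Every pair $e'$ crossing this cut has $w_{e'}\le w_e$, since otherwise an exchange would improve $T$. Let $G_e$ be the sum of $D_{e'}$ over these pairs. Then $\mathbb EG_e\le k^3w_e$.

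The vectors $(u_e)_{e\in T}$ form a basis of the zero-sum subspace. In the expansion $c-z=\sum_Tf_eu_e$, the coefficient $f_e$ is, up to sign, the sum of $c_a-z_a$ over one side of the cut. So $f_e$ is an integer, and $\#\boldsymbol a=c$ is possible only if $|f_e|\le G_e$ for all $e\in T$.

**Step 3 (point probabilities).** Condition on the labels and on the coins of pairs outside $T$. The count is then a fixed vector plus $\sum_TZ_eu_e$, with independent $Z_e\sim\mathrm{Bin}(N_e,\frac12)$. Every atom of $Z_e$ has mass at most $(1+N_e)^{-1/2}$. Linear independence, Step 2 and Hölder's inequality give
$$q_b(c)\prod_T(1+|f_e|)^{1/2}\le\mathbb E\prod_T\Big(\frac{1+G_e}{1+N_e}\Big)^{1/2}\le\prod_T\Big(\mathbb E(1+G_e)^d\cdot\mathbb E(1+N_e)^{-d}\Big)^{1/(2d)}.$$

Each $G_e$ and each $N_e$ is a sum $X$ of independent indicators. For such a sum, the $j$th factorial moment is at most $(\mathbb EX)^j$, so $\mathbb E(1+X)^d\le C(1+\mathbb EX)^d$. The Chernoff bound $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ gives $\mathbb E(1+X)^{-d}\le C(1+\mathbb EX)^{-d}$. Since $\mathbb EG_e\le k^3\mathbb EN_e$, the last product is bounded by a constant.

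The final claim follows from $1+\|c-z\|_\infty\le\prod_T(1+|f_e|)$. ∎

### B.2 Proof of Lemma 3

Suppose $\delta=\operatorname{dist}(x,I_b)>0$. Then $0<x<n/k$. Let $j\ge1$ be the least index with $x<B_j/k$. We have
$$B_{j-1}/d+\delta\le x\le B_j/k-\delta.$$
In particular $B_{j-1}<\theta B_j$, so $b_j>B_j/k$.

Suppose that $z\in Y_b$ satisfies $\|z-c_x\|_\infty<\delta$. Then $B_{j-1}/d<z_a<b_j$ for all $a\le d$. The upper bounds show that only groups before $j$ take these actions, so $\sum_{a\le d}z_a\le B_{j-1}$. This contradicts the lower bounds. ∎

### B.3 Proof of Theorem 1

**(a)** We show that, for $c$ uniform on $\Delta_n$ and any $x$ with $|Y_b|/n^d\le x\le1$,
$$\mathbb E\,q_b(c)\le C\sqrt y,\qquad\text{where }y=x\log^{d-1}(e/x).\tag{2}$$
Lemma 1 and $|Y_b|\le k^m$ then give the claim. We may assume $y<1$.

Let $W(c)=\prod_T(1+|f_e|)$ be the product supplied by Lemma 2. For $t\ge1$, at most $Ct\log^{d-1}(et)$ vectors $f\in\mathbb Z^d$ satisfy $\prod(1+|f_e|)\le t$. Indeed, given $d-1$ coordinates, there are at most $2t$ divided by the product of their factors choices for the last, and summing gives $d-1$ harmonic sums.

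The triple $(z,T,f)$ determines $c$, and $|\Delta_n|\ge n^d/d!$. Therefore $\Pr(W\le t)\le Cxt\log^{d-1}(et)$. For $t\le1/y\le1/x$, this is at most $Cyt$. Splitting the following integral at $1/y$ gives
$$\mathbb EW^{-1/2}=\frac12\int_1^\infty\Pr(W\le t)\,t^{-3/2}\,dt\le C\sqrt y.$$
Lemma 2 now yields (2).

**(b)** By enlarging $C$, we may assume that $n$ is large. We may also assume $m\le\mu_+\log n$. Give $c_x$ the weight $1/x$ for $1\le x\le n/d$, and let $\nu$ be the normalised distribution. The total weight is at least $\log(n/d)$. Fix a scheme $b$ and put $t=\log^2n$. There are three kinds of $x$.

1. The values $x\le t^2$ have total weight $O(\log\log n)$.
2. If $\operatorname{dist}(x,I_b)\ge t$, then $q_b(c_x)\le C/\log n$ by Lemmas 2 and 3.
3. Every other $x$ exceeds $t^2$ and satisfies $\frac{B_j}{k(1+1/t)}\le x\le\frac{B_j}{d(1-1/t)}$ for some $j\ge1$. For each $j$, these values have total weight at most $\log(k/d)+O(1/t)$.

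Hence $\mathbb E_\nu q_b\le m/(\mu_+\log n)+C\log\log n/\log n$, and Lemma 1 applies. ∎

## C Analysis of Algorithm 1

In this appendix, constants may depend on $k$, $H$ and $\lambda$.

### C.1 Two Auxiliary Lemmas

**Lemma 5** (Padding). *Let $u$ be an integer with $1\le u\le n/(2k)$, and let $b'$ be a list of group sizes with sum at most $n/(2k)$. Add $\lceil\theta n/u\rceil$ groups of size $u$, and one group of all remaining agents. This gives a scheme $b$.*

*Given $c\in\Delta_n$, delete one largest coordinate, and let $v_1,\dots,v_d$ be the other coordinates modulo $u$. If $b'$ has $d$ disjoint sublists with sums $v_1,\dots,v_d$, then $c\in Y_b$.*

*Proof.* The groups of size $u$ hold at most $\theta n+u\le n-n/(2k)$ agents, so $b$ is a scheme. Say the deleted coordinate is $c_k$. Then $\sum_{a\le d}\lfloor c_a/u\rfloor\le\theta n/u$. Give each action $a\le d$ its sublist, together with $\lfloor c_a/u\rfloor$ groups of size $u$. Give action $k$ all other groups. ∎

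Index the coordinates of $\mathbb R^D$ by pairs $\alpha=(t,a)\in[H]\times[d]$. Those with a given $t$ form *block* $t$. For a coordinate subspace $U$, let $X_U$ be a random vector with independent blocks. Its block $t$ is uniform on the set consisting of $0$ and the basis vectors of block $t$ that lie in $U$. We write $\operatorname{Ent}$ for Shannon entropy.

**Lemma 6.** *If $V$ is a subspace of $U$ of codimension $\delta$, then the random coset $X_U+V$ satisfies*
$$\operatorname{Ent}(X_U+V)\ge\delta\,\frac{\log k}d.$$

*Proof.* Write $X=X_U=X^1+\dots+X^H$ and $U=U^1\oplus\dots\oplus U^H$ by blocks. Put $W_t=V+U^1+\dots+U^t$ and $\delta_t=\dim W_t-\dim W_{t-1}$, so that $\sum_t\delta_t=\delta$.

The coset $X+W_t$ is a function of $X+W_{t-1}$. It is also a function of $X^{t+1},\dots,X^H$. The chain rule, followed by conditioning on these later blocks, gives
$$\operatorname{Ent}(X+V)=\sum_t\operatorname{Ent}(X+W_{t-1}\mid X+W_t)\ge\sum_t\operatorname{Ent}(X^t+W_{t-1}).$$

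Fix $t$ with $\delta_t>0$. The vector $X^t$ is uniform on $l\le k$ points. Their images include $0$ and span $W_t/W_{t-1}$, so the points fall into at least $\delta_t+1$ classes. Merging classes cannot increase entropy, and neither can moving a point to a largest class. The entropy is therefore at least that of $\delta_t$ singletons and one further class. This equals $\varphi(\delta_t)$, where
$$\varphi(y)=\log l-(1-y/l)\log(l-y).$$
The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi(l-1)=\log l$. Hence $\varphi(\delta_t)\ge\delta_t\frac{\log l}{l-1}\ge\delta_t\frac{\log k}d$. ∎

Let $\mathcal V$ be the finite family of subspaces spanned by vectors in $\{-1,0,1\}^D$. For $V\in\mathcal V$ of codimension $\delta$ in $U$, define
$$p_{U,V}(x)=\Pr(X_U\in x+V),\qquad\psi_{U,V}(\tau)=\lambda^{\tau\delta}\,\mathbb E\big[p_{U,V}(X_U)^\tau\big].$$
If $\delta=0$, then $\psi_{U,V}\equiv1$. If $\delta>0$, then $\psi_{U,V}(0)=1$, and Lemma 6 with $\lambda<k^{1/d}$ gives
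$$\psi_{U,V}'(0)=\delta\log\lambda-\operatorname{Ent}(X_U+V)<0.$$
There are finitely many pairs $(U,V)$. So we can fix $\tau,\omega\in(0,1)$ such that
$$\psi_{U,V}(\tau)\le\omega\qquad\text{whenever }\delta>0.\tag{3}$$

### C.2 Proof of Lemma 4

If $L\le D$, then $n$ is bounded by a constant, and singletons reach every count. Assume $L>D$. The random sizes sum to at most $\lambda^{L+1}/(\lambda-1)\le n/(2k)$, and $1\le u\le n/(2k)$. Also $n/u\le C$ by the maximality of $L$. So the algorithm returns a scheme with at most $\log_\lambda n+C_0$ groups.

By Lemma 5, it suffices to prove the following. For any integers $0\le v_\alpha<\lambda^{L-D}$, with probability at least $\kappa$, the list $b_1,\dots,b_L$ has, for every $t$, disjoint sublists with sums $v_{(t,1)},\dots,v_{(t,d)}$.

**Step 1 (reserved groups).** Let $h_\alpha\ge1$ be the least integer with $\lambda^{h_\alpha}>v_\alpha$. Then $h_\alpha\le L-D$. Choose distinct indices $j_\alpha\in\{h_\alpha,\dots,h_\alpha+D-1\}$, and let $F$ be the set of the other indices in $[L]$.

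Fix an integer $\ell\ge1$ with $\lambda^{2-\ell}\le\lambda-1$. For $j\in[L]$, let $U_j$ be spanned by the coordinates $\alpha$ with $j\le h_\alpha-\ell$. These subspaces decrease with $j$. Independently of $b$, draw independent vectors $X_j$ with the law of $X_{U_j}$, and set
$$S=\sum_{j\in F}b_jX_j.$$
We claim that $0\le S_\alpha\le v_\alpha$. If $h_\alpha\le\ell$, then $S_\alpha=0$. Otherwise $h_\alpha\ge2$, and
$$S_\alpha\le\sum_{j\le h_\alpha-\ell}\lambda^j\le\frac{\lambda^{h_\alpha-\ell+1}}{\lambda-1}\le\lambda^{h_\alpha-1}\le v_\alpha.$$

Let $Z$ be the set of possible values of $S$ given $(b_j)_{j\in F}$. If $(b_{j_\alpha})_\alpha\in v-Z$, the required sublists exist. Indeed, take a realisation of the $X_j$ that witnesses this, and assign to $\alpha$ the index $j_\alpha$ and all $j\in F$ with $X_{j,\alpha}=1$. Within a block, these sets are disjoint.

The vector $(b_{j_\alpha})_\alpha$ is independent of $Z$. It is uniform on a box that contains $v-Z$ and has at most $\prod_\alpha2\lambda^{h_\alpha+D}\le C\Lambda$ points, where
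$$\Lambda=\prod_\alpha\lambda^{\max\{h_\alpha-\ell,0\}}=\lambda^{\sum_{j=1}^L\dim U_j}.$$
So the success probability is at least $\mathbb E|Z|/(C\Lambda)$. It remains to prove $\mathbb E|Z|\ge\kappa\Lambda$.

**Step 2 (collisions).** Let $X'$ be an independent copy of $X=(X_j)_{j\in F}$. Define $S'$ from $X'$ and the same $b$. Any law $p$ on $Z$ satisfies $\sum_zp(z)^{1+\tau}\ge|Z|^{-\tau}$. Two applications of Jensen's inequality then give
$$(\mathbb E|Z|)^{-\tau}\le\mathbb E\big[|Z|^{-\tau}\big]\le\mathbb E\big[\Pr(S'=S\mid b,X)^\tau\big]\le\mathbb E\big[\Pr(S'=S\mid X)^\tau\big].\tag{4}$$

Given $X$ and $X'$, let
$$V_j=\operatorname{span}\{X_i-X_i':i\in F,\ i\ge j\}\subseteq U_j,\qquad V_{L+1}=\{0\},$$
and put $\delta_j=\dim U_j-\dim V_j$. At the indices where $V_j\ne V_{j+1}$, the vectors $X_j-X_j'$ are linearly independent. Once all other sizes are fixed, at most one choice of the sizes at these indices gives $S=S'$. Therefore
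$$\Pr(S=S'\mid X,X')\le\prod_{j:V_j\ne V_{j+1}}\lambda^{-j}=\lambda^{-\sum_j\dim V_j}=\Lambda^{-1}\prod_{j=1}^L\lambda^{\delta_j}.$$

A given chain $(V_j)$ can occur only if $X_j'\in X_j+V_j$ for all $j\in F$. Hence
$$\Pr(S=S'\mid X)\le\Lambda^{-1}\sum_{(V_j)}\ \prod_{j=1}^L\lambda^{\delta_j}\prod_{j\in F}p_{U_j,V_j}(X_j).$$
The sum is over decreasing chains in $\mathcal V$ with $V_j\subseteq U_j$.

Raise this bound to the power $\tau$, use $(\sum y_i)^\tau\le\sum y_i^\tau$, and take expectations. The $X_j$ are independent, and only $D$ indices lie outside $F$. So (3) gives
$$\mathbb E\big[\Pr(S=S'\mid X)^\tau\big]\le(\lambda^D/\omega)^D\,\Lambda^{-\tau}\sum_{(V_j)}\omega^{|\{j:\delta_j>0\}|}.\tag{5}$$

**Step 3 (counting chains).** Split $[L]$ into at most $D+1$ intervals on which $U_j$ is constant. On each interval $\delta_j$ is non-decreasing, so the indices with $\delta_j>0$ form a final segment. Say this segment has length $p$.

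Nested subspaces of equal dimension coincide. The chain on the segment is therefore determined by giving, for each dimension $0,\dots,D-1$, one subspace and the number of indices at which it occurs. There are at most $(|\mathcal V|(p+1))^D$ choices. The sum in (5) is thus at most
$$\Big(\sum_{p\ge0}(|\mathcal V|(p+1))^D\omega^p\Big)^{D+1}.$$
This is finite and does not depend on $L$ or $v$. Equations (4) and (5) now give $\mathbb E|Z|\ge\kappa\Lambda$. ∎

### C.3 Proof of Theorem 2

Set $l=\lceil n\lambda^{C_0+1-m}\rceil$ and $n'=\max\{0,\lfloor n/l\rfloor-k\}$. Then $n'\le\lambda^{m-1-C_0}$. By Lemma 4, Algorithm 1 on $n'$ agents uses at most $m-1$ groups. If $n'=0$, use no groups. Multiply all sizes by $l$, and put the remaining $w=n-ln'$ agents in one last group. We have
$$1\le w\le(k+1)l\le C\max\{1,n/\lambda^m\}.$$

Let $c^1,\dots,c^H\in\Delta_n$. Since $\sum_a\lfloor c_a^t/l\rfloor\ge n'$, there are $\tilde c^{\,t}\in\Delta_{n'}$ with $l\tilde c^{\,t}\le c^t$ in every coordinate. With probability at least $\kappa$, the scaled groups can produce each of the $H$ vectors $l\tilde c^{\,t}$. By (1), the last group then supplies $c^t-l\tilde c^{\,t}$ with probability at least $e^{-k}w^{-d/2}$. Lemma 1 completes the proof. ∎

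## D Proof of Theorem 3

### D.1 A Scheme Close to the Upper Threshold

**Lemma 7.** *Let $k\ge3$. There are $\xi_0,C>0$, depending only on $k$, with the following property. For $0<\xi\le\xi_0$ and all $n$ large enough in terms of $k$ and $\xi$, some random scheme $\mathbf b$ has at most $\frac{\log n}{1/\mu_++\xi}+\frac C\xi$ groups and satisfies $\Pr(c\notin Y_{\mathbf b})\le C\xi$ for every $c\in\Delta_n$.*

*Proof.* All $O(\cdot)$ constants depend only on $k$, and we take $\xi_0\le1/4$ sufficiently small.

**Step 1 (the scheme).** Put $\beta=\theta e^{-\xi}\ge1/2$ and $u=\lfloor n/(4k^2)\rfloor$. Draw $\eta$ uniformly from $[0,1]$. Take those numbers $du\,\beta^{i-\eta}$, $i=0,1,\dots$, that are at least $1/\xi$. Round them up and list them as $B_0<\dots<B_L$.

Let $b'$ consist of $B_0$ singletons and the groups $b_j=B_j-B_{j-1}$ for $1\le j\le L$. Its sum satisfies $du\le B_L\le2du\le n/(2k)$. Pad it as in Lemma 5. Since $L\le\log n/\log(1/\beta)$ and $B_0=O(1/\xi)$, the number of groups is as claimed.

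Rounding changes each number by a factor $1+O(\xi)$. Also $0\le\theta^i-\beta^i\le i\theta^i\xi=O(\xi)$. So, uniformly in $l\le j$,
$$B_l/B_j=\theta^{j-l}+O(\xi),\qquad b_j=(1/k+O(\xi))B_j.\tag{6}$$

**Step 2 (all holes are radial).** A *hole at level $j$* is a vector in $\Delta_{B_j}$ that the singletons and $b_1,\dots,b_j$ cannot produce. A vector $h\in\Delta_{B_l}$, with $l\ge1$, is *central at level $l$* if all its coordinates are below $b_l$. Each coordinate then also exceeds $B_l-db_l$, so
$$h_a=(1/k+O(\xi))B_l\qquad\text{for all }a.\tag{7}$$

We claim that every hole at level $j$ has the form $h+(B_j-B_l)e_a$, where $h$ is central at some level $l\le j$. We use induction on $j$. There are no holes at level $0$.

Let $c$ be a hole at level $j$ that is not central, say with $c_k\ge b_j$. Then $c-b_je_k$ is a hole at level $j-1$, so
$$c=h+(B_{j-1}-B_l)e_a+b_je_k.$$
If $a=k$ or $l=j-1$, we are done. Otherwise we may assume $a=1$ and $i=j-l\ge2$, and we derive a contradiction.

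By (6) and (7), $c_1/B_j=\theta-\theta^{i+1}+O(\xi)$. Moreover,
$$\theta-\theta^{i+1}\ge\theta-\theta^3=\frac{\theta+\theta^2}k\ge\frac{10}{9k}.$$
So $c_1\ge b_j$, and $c-b_je_1$ is also a hole at level $j-1$. Write it as $h'+(B_{j-1}-B_{l'})e_{a'}$, with $h'$ central at level $l'\le j-1$. We compare three coordinates.

- Coordinate $k$ is at least $b_j$, which exceeds $h_k'$. Hence $a'=k$.
- Coordinate $2$, which is distinct from $1$ and $k$, gives $h_2=h_2'$. By (6) and (7), $l=l'$.
- Coordinate $1$ then gives $B_{j-1}-B_l-b_j=h_1'-h_1=O(\xi)B_j$.

By (6), the last equation says that $|\theta^i-(k-2)/k|=O(\xi)$. However, $\theta^i\to0$ as $i\to\infty$, and $(k-1)^i\ne(k-2)k^{i-1}$ for $i\ge2$, because only the right side is divisible by $k$. Thus $\inf_{i\ge2}|\theta^i-(k-2)/k|>0$. For small $\xi_0$ this is a contradiction, which proves the claim.

**Step 3 (the random shift).** Fix $c\in\Delta_n$, with residues $v_1,\dots,v_d$ as in Lemma 5. They do not depend on $\eta$. If $c\notin Y_{\mathbf b}$, then $(v_1,\dots,v_d,B_L-\sum_av_a)$ is a hole at level $L$. By Step 2, one of $v_1,v_2$ is a coordinate of a central vector. By (7), it equals $(1+O(\xi))\,du\,\beta^{i-\eta}/k$ for some integer $i$. This confines $\eta$, modulo $1$, to two intervals of length $O(\xi)$. ∎

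### D.2 Completion of the Proof

**(i)** For $\mu<\mu_-$, the upper bound is Theorem 1(a) with $x=n^{\mu\log k-d+o(1)}$. For $\mu=\mu_-$, it is $R_H\le1$. The lower bound follows from Theorem 2 by letting $n\to\infty$ and then $\lambda\uparrow k^{1/d}$.

**(ii)** The upper bound is Theorem 1(b). Since $\mu>\mu_-$, we can choose $\lambda<k^{1/d}$ with $\mu\log\lambda>1$. Theorem 2 then gives $R_H\ge\kappa$ for large $n$.

For the other lower bound, put
$$\xi=2\Big(\frac1\mu-\frac1{\mu_+}\Big)\le\frac2{\mu_-}\Big(1-\frac\mu{\mu_+}\Big).$$
If $\xi\le\xi_0$, the scheme of Lemma 7 has at most $m$ groups for large $n$. A union bound and Lemma 1 give $R_H\ge1-CH\xi$. If $\xi>\xi_0$, the claimed bound is negative once $C$ is large enough.

**(iii)** For large $n$ we have $m\ge m_0$. Proposition 3 and Lemma 1 give $R_H=1$. ∎

## E Proof of Theorem 4

### E.1 Upper Bound

Since $0\le V^*\le1/(1-\gamma)$, the optimal state-action value satisfies
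$$|Q^*(s,c)-Q^*(s,c')|\le\frac{\|c-c'\|_1}{n(1-\gamma)}.$$
In each state, let the greedy scheme aim at an optimal count. The performance difference identity (Kakade & Langford, 2002) and Equation (1) give
$$J^*-J(\boldsymbol\pi)=\sum_t\gamma^t\,\mathbb E_{\boldsymbol\pi}\big[V^*(s_t)-Q^*(s_t,\boldsymbol a_t)\big]\le\frac{\sqrt{kw}}{n(1-\gamma)^2}.$$
Here $w\le2\theta^mn$. The loss is also at most $1/(1-\gamma)$, which proves the upper bound.

### E.2 Lower Bound

**Step 1 (distance forces error).** We show that any action distributions that respect a scheme $b$ satisfy
$$\mathbb E\|\#\boldsymbol a-c\|_1\ge\kappa\sqrt\delta,\qquad\text{where }\delta=\operatorname{dist}(c,Y_b).\tag{8}$$
Assume $\delta\ge1$. Define $p_i$, $a_i$ and $z$ from these distributions as in B.1. Choose $a$ with $|c_a-z_a|\ge\delta$, and let $X$ be the number of agents who play $a$.

If $a_i=a$, then $p_i(a)\ge1/k$. Otherwise $p_i(a)\le1/2$. In both cases,
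$$|p_i(a)-\mathbf 1\{a_i=a\}|\le k\,p_i(a)(1-p_i(a)).$$
Summing over agents gives $|\mathbb EX-z_a|\le k\operatorname{Var}X$.

Put $W=X-c_a$ and $M=\mathbb EW^2\ge\operatorname{Var}X$. As $W$ is an integer, $|\mathbb EW|\le M$. Hence $\delta\le(k+1)M$, and in particular $M\ge1/(k+1)$. The fourth central moment of $X$ is at most $3M^2+M$, and $(\mathbb EW)^4\le M^2$. So
$$\mathbb EW^4\le8(4M^2+M)\le8(k+5)M^2.$$
Hölder's inequality gives $\mathbb E|W|\ge M^{3/2}/(\mathbb EW^4)^{1/2}\ge\kappa\sqrt\delta$, which proves (8).

**Step 2 (a distribution that is hard for every scheme).** Put $x_0=\theta^mn/(de^2)$ and $A=m\log(1/\theta)+2$, so that $x_0e^A=n/d$. Draw $y\in[0,A]$ with density proportional to $e^{-y/4}$. This density is at least $e^{-y/4}/4$. Set $x=x_0e^y$, and let $\nu$ be the law of $c_{\lfloor x\rfloor}$.

Fix a scheme $b$ and let $\zeta\in(0,1/2]$. Call $y$ *covered* if $\operatorname{dist}(x,I_b)\le\zeta e^{-y/2}x$. The set
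$$K=\{\log(x'/x_0):x'\in I_b,\ x'>0\}$$
is a union of at most $m$ intervals of length $\log(1/\theta)$. A covered $y$ either lies in $K$ or is within $2\zeta e^{-y/2}\le1$ of an endpoint of a component of $K$.

Every component has length at least $\log(1/\theta)$, so an interval of length $3$ contains at most $C$ such endpoints. For each integer $l\ge0$, the covered points of $[l,l+1]\setminus K$ therefore have measure at most $C\zeta e^{-l/2}$. Choose $\zeta=\zeta(k)$ so that these bounds sum to at most $1$. The uncovered points of $[0,A]$ then have measure at least $1$.

Choose $C_1$ so that $\theta^mn\ge C_1$ implies $\zeta x_0\ge2$. For uncovered $y$, Lemma 3 gives
$$\operatorname{dist}(c_{\lfloor x\rfloor},Y_b)\ge\zeta x_0e^{y/2}-1\ge\tfrac12\zeta x_0e^{y/2}.$$
Integrating against the density of $y$, we obtain
$$\mathbb E_{c\sim\nu}\sqrt{\operatorname{dist}(c,Y_b)}\ge\tfrac14\sqrt{\zeta x_0/2}\ge\kappa\sqrt{\theta^mn}.\tag{9}$$

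**Step 3 (the game).** The states are the quotas in the support of $\nu$, together with an absorbing state of zero reward. The initial law is $\nu$. In state $c$, put $\ell=\|\#\boldsymbol a-c\|_1/(2n)\in[0,1]$. The team receives $1-\ell$. It is absorbed with probability $\ell$, and otherwise receives a fresh quota from $\nu$. This game is Lipschitz, and $J^*=1/(1-\gamma)$.

Take a joint policy with at most $m$ distinct components, and let $\bar\ell$ be the mean of $\ell$ when $c\sim\nu$. By (8) and (9), $\bar\ell\ge\kappa\sqrt{\theta^m/n}$. The return satisfies $J=(1-\bar\ell)(1+\gamma J)$. Therefore
$$J^*-J=\frac{\bar\ell}{(1-\gamma)(1-\gamma+\gamma\bar\ell)}\ge\frac12\min\Big\{\frac1{1-\gamma},\ \frac{\bar\ell}{(1-\gamma)^2}\Big\}\ge\kappa\Gamma.\qquad∎$$
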